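# An elementary proof of uniform approximation by monotone deep residual networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Marchi, Gharesifard, and Tabuada showed that deep residual networks of width $2n$ with a linear skip connection uniformly approximate every continuous map from a compact subset of $\mathbb{R}^n$ to $\mathbb{R}^n$, even when the weights are constrained to make every residual layer monotone. Their proof passes through ensemble controllability and a continuous-time limit. We give a direct proof from Taylor's formula and the Weierstrass approximation theorem. It keeps the architecture and the constraints unchanged, and it applies to every $n\ge 1$ and every nondecreasing Lipschitz activation function that is not affine. We also derive their bound on the test error, with smaller constants.

**Keywords:** Residual networks, monotone maps, universal approximation, uniform error bounds.

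## 1. Introduction

A neural network placed in a feedback loop needs an error bound that holds at every input it may encounter. Marchi et al. (2021) obtained such a bound for deep residual networks (He et al., 2016) by constraining the weights so that the network is the sum of a monotone map and a linear map. The error between sample points is then controlled by the error at the sample points. This is useful only if the constrained networks can attain a small error, and Theorem 9 of their paper asserts that they can, with $2n$ neurons per layer. That theorem is our main subject.

The only earlier proof we know of is the original one, which rests on (Tabuada and Gharesifard, 2020). There, Lie brackets are used to prove controllability of a finite ensemble of points, monotonicity is used to pass from finite sets to compact sets, and a general map is embedded in a flow of higher dimension. Marchi et al. (2021) revisit these arguments under the weight constraints and then discretize the resulting differential equation.

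We replace this chain with two steps: 1) we show that sums of monotone neurons and affine functions are dense in the continuous functions; 2) we implement such sums exactly, with two residual layers per neuron. The proof involves no controllability, differential equation, or discretization error, and it assumes no approximation theorem for neural networks.

Several ingredients are classical. Extracting powers from neurons with small input weights, and smoothing the activation function by convolution, come from the theory of shallow networks (Leshno et al., 1993; Attali and Pagès, 1997; Pinkus, 1999). Storing the input in some coordinates while accumulating the output in others is also standard; see (Kidger and Lyons, 2020) and, for residual networks, (Aizawa et al., 2021), the closest precedent for our second step. These works, like the recent width bounds of Zhou et al. (2026), leave the signs of the weights free.

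Networks with sign constraints are known to approximate monotone functions (Daniels and Velikova, 2010; Mikulincer and Reichman, 2022; Sartor et al., 2025), but those constructions use several hidden layers of unbounded width. Adding a linear term to obtain monotonicity appears in (Tabuada and Gharesifard, 2020; Kitouni et al., 2021). The reflected activation $-\sigma(-t)$, which we use for quadratic terms, appears in (Runje and Shankaranarayana, 2023).

Our contribution is to make the classical Taylor argument respect the constraints. That argument cancels lower-order terms by subtracting neurons, which monotonicity forbids. We cancel them by induction on the degree instead. The induction starts with the affine functions, whose linear part is supplied by the skip connection, and it continues because the Lipschitz condition makes both signs of each higher power available.

## 2. Deep residual networks with monotonicity constraints

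This section fixes the model, which is that of (Marchi et al., 2021), and our assumption on the activation function.

### 2.1. The model

A residual network of width $N$ is the discrete-time control system:

$$z(k+1)=z(k)+s(k)\Sigma(W(k)z(k)+b(k)),\qquad k\in\{0,\dots,\ell\}, \tag{1}$$

with state $z(k)\in\mathbb{R}^N$ and input $(s(k),W(k),b(k))\in\mathbb{R}\times\mathbb{R}^{N\times N}\times\mathbb{R}^N$. The map $\Sigma$ applies the activation function $\sigma:\mathbb{R}\to\mathbb{R}$ to each coordinate. The flow $Z^k$ sends $z(0)$ to $z(k)$.

To approximate maps on $\mathbb{R}^n$ we take $N=2n$ and set $\alpha(x)=(x,x)$ and $\beta(x,y)=x$ for $x,y\in\mathbb{R}^n$. With a linear skip connection $A:\mathbb{R}^n\to\mathbb{R}^n$, the network implements:

$$g=\beta\circ Z^{\ell+1}\circ\alpha+A. \tag{2}$$

We write $\|g\|_{L^\infty(E)}=\sup_{x\in E}\|g(x)\|_\infty$, and $\|A\|$ is the operator norm induced by $\|\cdot\|_\infty$. The $i$-th standard basis vector is $e_i$, the vector of ones is $\mathbf{1}$, and the $m$-th derivative of $\sigma$ is $D^m\sigma$.

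### 2.2. Activation functions and constraints

**Assumption 1** *The function $\sigma$ is nondecreasing, Lipschitz, and not affine. We denote its least Lipschitz constant by $L$.*

Marchi et al. (2021) assume that $D\sigma$ is nonnegative and bounded, and that some $\xi=D^j\sigma$, $j\ge0$, is injective and solves $D\xi=a_0+a_1\xi+a_2\xi^2$ with $a_2\neq0$. This implies Assumption 1 with $L=\sup D\sigma$. Indeed, if $\sigma$ were affine, then $\xi$ would be an affine bijection of $\mathbb{R}$, and the differential equation would force $a_2=0$. Their equation also makes $\sigma$ smooth, whereas Assumption 1 admits the ReLU directly.

**Definition 1 (Monotone map)** *We write $x\preceq y$ when $x_i\le y_i$ for every $i$. A map $\phi$ is monotone if $\phi(x)\preceq\phi(y)$ whenever $x\preceq y$.*

The constraints of (Marchi et al., 2021) on the entries $w_{ij}(k)$ of $W(k)$ are:

$$s(k)w_{ij}(k)\ge0\quad(i\ne j),\qquad 1+s(k)w_{ii}(k)L\ge0, \tag{3}$$

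for all $i,j\in\{1,\dots,N\}$ and $k\in\{0,\dots,\ell\}$.

## 3. Main results

### 3.1. Approximation bounds from the training error

We begin with the two results that motivate the constraints, Proposition 6 and Theorem 7 of (Marchi et al., 2021). They are included for completeness, and Section 3.2 does not depend on them.

**Proposition 2** *Suppose that Assumption 1 holds. If the input of (1) satisfies (3), then every $Z^k$ is monotone.*

**Proof** It suffices to consider one layer $z\mapsto z+s\Sigma(Wz+b)$ and to increase one coordinate $z_j$ by $t\ge0$. The difference quotients of $\sigma$ lie in $[0,L]$. Hence, for some $\theta\in[0,L]$, the $i$-th output changes by $\theta sw_{ij}t$ if $i\neq j$, and by $(1+\theta sw_{ii})t$ if $i=j$. Both expressions are affine in $\theta$ and, by (3), nonnegative at $\theta=0$ and $\theta=L$. ■

The next proof uses the bracketing idea of (Tabuada and Gharesifard, 2020). Estimating the two signs of the error separately gives the coefficients $1,1,1$ in place of the $3,2,2$ of (Marchi et al., 2021).

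**Theorem 3** *Suppose that Assumption 1 holds. Let $f:\mathbb{R}^n\to\mathbb{R}^n$ be continuous, $E\subset\mathbb{R}^n$ compact, and $E_{\mathrm{samples}}\subset\mathbb{R}^n$ finite. Let $\delta\ge0$ be such that every $x\in E$ satisfies $\underline{x}\preceq x\preceq\overline{x}$ for some $\underline{x},\overline{x}\in E_{\mathrm{samples}}$ with $\|\overline{x}-\underline{x}\|_\infty\le\delta$. Then, for every input satisfying (3) and every linear map $A$, the map (2) obeys:*

$$\|f-g\|_{L^\infty(E)}\le\|f-g\|_{L^\infty(E_{\mathrm{samples}})}+\omega_f(\delta)+\|A\|\delta, \tag{4}$$

*where $\omega_f$ is the modulus of continuity of $f$ on $E\cup E_{\mathrm{samples}}$ with respect to $\|\cdot\|_\infty$.*

**Proof** The map $g-A=\beta\circ Z^{\ell+1}\circ\alpha$ is a composition of monotone maps. For $x\in E$ we therefore have:

$$g(x)-f(x)\preceq\big(g(\overline{x})-f(\overline{x})\big)+\big(f(\overline{x})-f(x)\big)+A(x-\overline{x}).$$

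The reverse inequality holds with $\underline{x}$ in place of $\overline{x}$. Both points are within $\delta$ of $x$, so in each case the three terms on the right are bounded in norm by the three terms in (4). ■

### 3.2. Universal approximation under the constraints

We first determine which signs occur among the Taylor coefficients of an activation function.

**Lemma 4** *Let $\sigma:\mathbb{R}\to\mathbb{R}$ be smooth, Lipschitz, and not affine. Then $D^m\sigma$ takes both positive and negative values for every $m\ge3$.*

**Proof** Otherwise, after replacing $\sigma$ by $-\sigma$ if necessary, $D^{m-2}\sigma$ is convex. It is not constant, since a Lipschitz polynomial is affine. It therefore tends to $+\infty$ at one end of the real line. A function whose derivative has an infinite limit at one end also has an infinite limit there. Applying this fact $m-3$ times shows that $D\sigma$ is unbounded, a contradiction. ■

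We call a function $x\mapsto s\sigma(w\cdot x+r)$, with $s,r\in\mathbb{R}$ and $w\in\mathbb{R}^n$, a *monotone neuron* if $sw\succeq0$. We recall the Weierstrass theorem: for compact $E\subset\mathbb{R}^n$, the polynomials are dense in the space $C(E)$ of continuous real functions with the supremum norm.

**Proposition 5** *Suppose that Assumption 1 holds and let $E\subset\mathbb{R}^n$ be compact. The sums of an affine function and finitely many monotone neurons are dense in $C(E)$.*

**Proof** Let $K$ be the closure of the set of these sums, and note that $K$ is closed under addition. Suppose first that $\sigma$ is smooth. By the Weierstrass theorem it suffices to show that $K$ contains every polynomial. It contains those of degree at most one. Let $m\ge2$ and assume that it contains all those of degree less than $m$.

Every monomial of degree $m$ is a sum of functions $c\,(v\cdot x)^m$ with $c\ne0$ and $v\succeq0$. To see this, substitute coordinates of $x$, with repetitions allowed, into the polarization identity:

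$$m!\,t_1\cdots t_m=\sum_{S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}\Big(\sum_{j\in S}t_j\Big)^m.$$

The identity holds because every term that omits some $t_j$ cancels on pairing the sets that differ only in $j$. It thus suffices to show that each such function $c\,(v\cdot x)^m$ lies in $K$.

Choose $r\in\mathbb{R}$, and a sign for a small parameter $h\neq0$, so that:

$$c\,h^{m-1}D^m\sigma(r)>0. \tag{5}$$

For $m\ge3$, take $h>0$ and use Lemma 4. For $m=2$, take any $r$ with $D^2\sigma(r)\neq0$ and give $h$ the sign of $cD^2\sigma(r)$. Set $s=c\,m!/(h^mD^m\sigma(r))$. Taylor's formula gives, uniformly on $E$ as $h\to0$:

$$s\,\sigma(hv\cdot x+r)-s\sum_{j=0}^{m-1}\frac{D^j\sigma(r)}{j!}(hv\cdot x)^j=c\,(v\cdot x)^m+O(|h|). \tag{6}$$

By (5) we have $sh>0$. The left side of (6) is therefore a monotone neuron plus a polynomial of degree less than $m$, and so belongs to $K$. Since $K$ is closed, $c\,(v\cdot x)^m\in K$. This completes the induction and settles the smooth case, which includes the hypothesis of (Marchi et al., 2021).

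For general $\sigma$, let $\tilde\sigma=\rho*\sigma$, where $\rho\ge0$ is smooth, has integral one, and is supported in $[-\eta,\eta]$. Then $\tilde\sigma$ is smooth and Lipschitz. It is not affine for small $\eta$, since it converges uniformly to $\sigma$ as $\eta\to0$. A monotone neuron for $\tilde\sigma$ has the form $\int s\rho(t)\sigma(w\cdot x+r-t)\,dt$. Its Riemann sums converge uniformly on $E$ and are sums of monotone neurons for $\sigma$, so it belongs to $K$. The smooth case, applied to $\tilde\sigma$, now gives $K=C(E)$. ■

We can now prove Theorem 9 of (Marchi et al., 2021), without its restriction to $n>1$.

**Theorem 6** *Suppose that Assumption 1 holds. Let $n\ge1$, let $f:\mathbb{R}^n\to\mathbb{R}^n$ be continuous, let $E\subset\mathbb{R}^n$ be compact, and let $\varepsilon>0$. There are $\ell\in\mathbb{N}$, a linear map $A:\mathbb{R}^n\to\mathbb{R}^n$, and an input $(s,W,b):\{0,\dots,\ell\}\to\mathbb{R}\times\mathbb{R}^{2n\times2n}\times\mathbb{R}^{2n}$ satisfying (3), for which the flow of (1) obeys:*

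$$\|f-(\beta\circ Z^{\ell+1}\circ\alpha+A)\|_{L^\infty(E)}\le\varepsilon.$$

**Proof** Consider the functions:

$$u(x)=s\big(\sigma(w\cdot x+r)-\sigma(0)\big),\qquad sw\succeq0. \tag{7}$$

Every monotone neuron has this form up to a constant. Every constant also has this form, with $w=0$ and $r$ chosen so that $\sigma(r)\ne\sigma(0)$. Proposition 5, applied to each coordinate of $f(x)-x$, thus yields a linear map $A$ and a map $U:\mathbb{R}^n\to\mathbb{R}^n$ such that:

$$\|f(x)-(x+U(x)+Ax)\|_\infty\le\varepsilon\qquad\text{for all }x\in E, \tag{8}$$

where $U$ is a finite sum of terms $u\,e_i$ with $u$ as in (7).

For each such term we use two consecutive layers, with inputs $(s,W,b)$ and $(-s,0,0)$, where:

$$W=\begin{bmatrix}0&e_iw^{\top}\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}re_i\\0\end{bmatrix}. \tag{9}$$

Both inputs satisfy (3), because $sw\succeq0$ and all diagonal entries vanish. The first layer sends $(x,y)$ to $(x+u(y)e_i,\,y)+s\sigma(0)\mathbf{1}$, and the second subtracts $s\sigma(0)\mathbf{1}$. Together they act as:

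$$(x,y)\mapsto(x+u(y)e_i,\;y). \tag{10}$$

Since each pair leaves $y$ unchanged, concatenating the pairs gives $Z^{\ell+1}(x,y)=(x+U(y),y)$. Hence $\beta\circ Z^{\ell+1}\circ\alpha(x)=x+U(x)$, and (8) is the required bound. ■

The continuous-time result from which Theorem 6 was originally deduced (Marchi et al., 2021, Theorem 8) follows from the same construction.

**Corollary 7** *Under the hypotheses of Theorem 6, there are $\tau>0$, a linear map $A$, and a piecewise continuous input on $[0,\tau]$ with $s(t)w_{ij}(t)\ge0$ for all $i,j,t$, such that the flow $X^t$ of $\dot p=s(t)\Sigma(W(t)p+b(t))$ on $\mathbb{R}^{2n}$ obeys $\|f-(\beta\circ X^\tau\circ\alpha+A)\|_{L^\infty(E)}\le\varepsilon$.*

**Proof** It suffices to realize (10) by a flow. With $W$ and $b$ as in (9), apply the input $(s,\,W,\,b-ts\sigma(0)W\mathbf{1})$ for $t\in[0,1]$. The solution starting at $(x,y)$ is:

$$p(t)=(x+t\,u(y)e_i,\;y)+ts\sigma(0)\mathbf{1},$$

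because along this curve the argument of $\Sigma$ is the constant $((w\cdot y+r)e_i,\,0)$. Applying $(-s,0,0)$ for one more unit of time gives (10). ■

## 4. Conclusions

The approximation theorem of Marchi et al. (2021) follows from an induction on the degree of a polynomial and an explicit pair of layers. The argument shows that the quadratic differential equation for the activation function and the condition $n>1$ are unnecessary, and that strictly upper triangular weight matrices with at most one nonzero row suffice. Like the original statement, Theorem 6 gives no bound on the depth or on the size of the weights, and the coefficients in (6) grow as $h\to0$. Since $\|A\|$ enters the bound (4), quantitative control of it would be the next step toward estimating how many samples a given guarantee requires.
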